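\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill$\boxtimes$\medskip}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\prev}{\blacktriangleright}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\can}[1]{\langle #1\rangle}
\newcommand{\cl}[1]{\overline{#1}}

\title{Reasoning from Persistent Assumptions\\ about Marketing in Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao axiomatized two influence relations in finite threshold networks, one for promotional and one for preventive marketing. This paper asks what follows from an assumption in their language that remains true after every campaign within a given positive budget. The answer depends on whether money is divisible. With real-valued spending, as in the original model, the consequence relation is $\Pi^0_1$-complete for each kind of marketing, so it has no recursive axiomatization. With integer-valued spending, it is decidable for each kind separately. If both influence relations may be used and the budget is at least three units, then the integer problem is $\Pi^0_1$-complete too.
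\end{abstract}

\section{Introduction}

\subsection{Influence and Marketing}

In the threshold model of diffusion~\cite{g78}, an agent adopts a product once the pressure from earlier adopters is high enough. Naumov and Tao~\cite{nt17} added advertising to this model. If $A$ is the current set of adopters and the amount $s(b)$ is spent on agent $b$, then $b$ adopts when
\begin{equation}\label{adopt}
\lambda(b)\cdot s(b)+\sum_{a\in A}w(a,b)\ge\theta(b).
\end{equation}
Here $w$ measures peer influence, $\theta(b)$ is the threshold of $b$, and the propensity $\lambda(b)$ measures the response of $b$ to advertising.

They studied two relations. The promotional relation $A\rhd_p B$ says that, with the help of {\em some} campaign of cost at most $p$, free samples given to set $A$ lead all of set $B$ to adopt. The preventive relation, which we write as $A\prev_p B$, says that this happens under {\em every} such campaign. They proved that the first relation is completely described by a budgeted form of Armstrong's axioms~\cite{a74}:
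\begin{enumerate}
\item Reflexivity: $A\rhd_p B$ if $B\subseteq A$,
\item Augmentation: $A\rhd_p B\to A\cup C\rhd_p B\cup C$,
\item Transitivity: $A\rhd_p B\to(B\rhd_q C\to A\rhd_{p+q}C)$.
\end{enumerate}
They gave a similar system of four axioms for the second relation. The three axioms above also describe budget-constrained functional dependency~\cite{nt15}. Azimipour and Naumov~\cite{an16} axiomatized influence without marketing for fixed influence values.

\subsection{Persistent Assumptions}

These axioms describe a network at one moment. A campaign changes the network: it replaces each threshold $\theta(b)$ by $\theta(b)-\lambda(b)s(b)$. Much of what one knows about a market is meant to survive such changes, just as a database dependency is meant to survive updates. For instance,
\begin{equation}\label{sample}
u\rhd_0 g\leftrightarrow\varnothing\rhd_1 g
\end{equation}
says that a free sample for $u$ wins customer $g$ exactly when a dollar of advertising could do so. We may want to assume this whatever has been spent already.

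We write $\phi\vDash^r\psi$ if $\psi$ is true in every finite network in which $\phi$ is true after each campaign of cost at most $r$. The value $r=\infty$ is allowed. As in the completeness theorems of~\cite{nt17}, the network may contain agents that the formulas do not name. For $r=0$ this relation is the validity of $\phi\to\psi$, which those theorems settle. Our question is whether the axioms can be extended to $r>0$.

New principles do appear. We will see that
\begin{equation}\label{example}
(\varnothing\rhd_0 a\leftrightarrow\varnothing\rhd_1 b)\;\vDash^\infty\;(\varnothing\rhd_1 a\to\varnothing\rhd_0 a).
\end{equation}
Here is an attempt at a counterexample. Take two agents who can be won for a dollar each. Let $a$ adopt when one of them does, and let $b$ adopt when both do. The conclusion of~(\ref{example}) is false, and the assumption is true after every campaign paid in whole dollars. The attempt fails only because one can spend fifty cents on each of the two agents.

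\subsection{Divisibility of Money}

This difference between real and integer spending determines whether the problem is decidable. We prove the following classification.
\begin{center}
\begin{tabular}{lll}
\hline
Relations used & Real spending & Integer spending\\
\hline
$\rhd$ only & $\Pi^0_1$-complete for $r>0$ & decidable\\
$\prev$ only & $\Pi^0_1$-complete for $r>0$ & decidable\\
both & $\Pi^0_1$-complete for $r>0$ & $\Pi^0_1$-complete for $r\ge3$\\
\hline
\end{tabular}
\end{center}
Subscripts are rational, and $r$ is rational or infinite. A $\Pi^0_1$-complete set is not recursively enumerable. Thus, neither system of~\cite{nt17} has a sound and complete recursive extension to a language with the modality ``after every campaign of cost at most $r$'', even if that modality occurs once in a formula.

The reason is geometric. With real spending, a persistent assumption such as~(\ref{sample}) forces every nonzero minimal campaign that wins $g$ to target a single agent. Formulas can then quantify over unnamed agents. With integer spending, we show that any finite partial order of purchases can be imitated by agents who may be paid in any order. This reduces the problem to a finite search.

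Diffusion without budgets has a complete dynamic logic~\cite{bcrs19}. Fractional and all-or-nothing incentives were compared from the point of view of optimization by Demaine et al.~\cite{d14}. Undecidability is known for other logics of model change, such as arbitrary announcements~\cite{fv08} and link deletion~\cite{l18}. Almeida and Knudstorp~\cite{ak26} recently proved it for Medvedev's logic, whose frames are finite Boolean cubes without the top point. Those languages allow arbitrary nesting of operators, whereas $\phi$ and $\psi$ here are Boolean combinations of influence statements. Our encoding of tilings by rows, columns, and successors follows the classical pattern for first-order prefix classes~\cite{bgg97}. The decidability proof borrows the first-difference map from the stepping-up construction of Ramsey theory~\cite{ehr65} and a greedy allocation rule of the kind used for parking functions~\cite{kw66}.

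Sections~\ref{networks} and~\ref{persistent} contain the definitions and the facts shared by all cases. Section~\ref{real} treats real spending, Section~\ref{integer} treats integer spending, and Section~\ref{mixed} treats the two relations together. Section~\ref{conclusion} lists open questions.

\section{Social Networks}\label{networks}

The next two definitions are from~\cite{nt17}.

\begin{definition}
A network $N=(\Ag,w,\lambda,\theta)$ consists of a finite set $\Ag$ and functions $w:\Ag^2\to[0,\infty)$ and $\lambda,\theta:\Ag\to\RR$. A spending function is a function $s:\Ag\to[0,\infty)$. Its cost is $\|s\|=\sum_a s(a)$.
\end{definition}

\begin{definition}
For $A\subseteq\Ag$, let $A^0_s=A$. Let $A^{n+1}_s$ consist of $A^n_s$ and all agents $b$ that satisfy~(\ref{adopt}) with $A^n_s$ in place of $A$. Let $A^*_s=\bigcup_n A^n_s$.
\end{definition}

The chain stops growing after at most $|\Ag|$ steps. Hence, $A^*_s=A^{|\Ag|}_s$ and $(A^*_s)^*_s=A^*_s$. We order spending functions pointwise. Function $e_a$ spends one unit on $a$ and nothing elsewhere, and function $\mathbf1$ spends one unit on every agent.

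\begin{lemma}\label{mono}
If $A\subseteq B$ and $\lambda(a)s(a)\le\lambda(a)t(a)$ for all $a$, then $A^*_s\subseteq B^*_t$.
\end{lemma}
\begin{proof}
Since $w$ is non-negative, $A^n_s\subseteq B^n_t$ by induction on $n$.
\end{proof}

When building networks, we use the fact that thresholds can express any monotone condition.

\begin{lemma}\label{gates}
Let $\mathcal U$ be an upward closed family of subsets of a set $W$ of agents. One can add new agents of zero propensity and with no influence on the old ones, among them an agent $g$, so that $g\in A^*_s$ iff $A^*_s\cap W\in\mathcal U$, for each $s$ and each set $A$ of old agents.
\end{lemma}
\begin{proof}
For each $Z\in\mathcal U$, add an agent with threshold $|Z|$ that receives influence 1 from each member of $Z$ and has influence 1 on $g$. Let $\theta(g)=1$.
\end{proof}

Here and below, influence values that are not mentioned are zero.

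\section{Logic of Persistent Assumptions}\label{persistent}

\subsection{Syntax and Semantics}

\begin{definition}
Language $\Phi^\pm$ consists of the Boolean combinations of formulas $A\rhd_pB$ and $A\prev_pB$, where $A$ and $B$ are finite subsets of a fixed countably infinite set of agents and $p\ge0$ is rational. Its sublanguage $\Phi^+$ uses only $\rhd$, and its sublanguage $\Phi^-$ uses only $\prev$.
\end{definition}

A formula is evaluated only in networks that contain all the agents it names. We omit the braces around singletons. Let $\KK$ be either $\RR$ or $\ZZ$. The choice of $\KK$ restricts spending only; functions $w$, $\lambda$, and $\theta$ are always real-valued.

\begin{definition}
For a $\KK$-valued spending function $s$,
\begin{enumerate}
\item $N,s\vDash_\KK A\rhd_pB$ if $B\subseteq A^*_{s+t}$ for some $\KK$-valued spending function $t$ with $\|t\|\le p$,
\item $N,s\vDash_\KK A\prev_pB$ if $B\subseteq A^*_{s+t}$ for every such $t$,
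\item Boolean connectives have their usual meaning.
\end{enumerate}
\end{definition}

For $\KK=\RR$, these are the two semantics of~\cite{nt17} applied to the network with thresholds $\theta-\lambda s$. We drop the subscript $\KK$ when it is clear.

\begin{definition}
Let $r$ be a non-negative rational number or $\infty$. Network $N$ is an $r$-counterexample to $(\phi,\psi)$ if $N,0\nvDash_\KK\psi$ and $N,s\vDash_\KK\phi$ for each $\KK$-valued spending function $s$ with $\|s\|\le r$. We write $\phi\vDash^r_\KK\psi$ if there is no $r$-counterexample.
\end{definition}

The upper bound is the same in all cases.

\begin{lemma}\label{upper}
Relation $\vDash^r_\KK$ on $\Phi^\pm$ belongs to $\Pi^0_1$.
\end{lemma}
\begin{proof}
Dividing~(\ref{adopt}) by $|\lambda(b)|$ whenever $\lambda(b)\ne0$, we may assume that all propensities are in $\{-1,0,1\}$. Fix $\Ag$ and such a $\lambda$. Statement $b\in A^{|\Ag|}_s$ is a Boolean combination of linear inequalities in $w$, $\theta$, and $s$. Thus, the existence of a counterexample with these $\Ag$ and $\lambda$ is a first-order sentence about $(\RR,\ZZ,+,<,0,1)$. The theory of this structure is decidable~\cite{w99}. By trying all $\Ag$ and $\lambda$, we enumerate the pairs that have counterexamples.
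\end{proof}

\subsection{Events}

To treat $\Phi^+$ and $\Phi^-$ at once, we speak of the {\em promotional mode} and the {\em preventive mode}. One mode is fixed until the end of Section~\ref{integer}, and all formulas belong to its language.

\begin{definition}
An event is a pair $E=(A,B)$ of sets of agents.
\begin{enumerate}
\item In the promotional mode, $E$ occurs at $s$ if $B\subseteq A^*_s$, formula $\can pE$ is $A\rhd_pB$, and a network is aligned if $\lambda\ge0$.
\item In the preventive mode, $E$ occurs at $s$ if $B\not\subseteq A^*_s$, formula $\can pE$ is $\neg(A\prev_pB)$, and a network is aligned if $\lambda\le0$.
\end{enumerate}
\end{definition}

In both modes, $\can pE$ says that a further campaign of cost at most $p$ can make $E$ occur. We view each formula as a Boolean combination of such statements and write $E$ for $\can0E$. By Lemma~\ref{mono}, the set of spending functions at which an event occurs is upward closed in an aligned network.

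\begin{lemma}\label{aligned}
If $(\phi,\psi)$ has an $r$-counterexample, then it has an aligned one.
\end{lemma}
\begin{proof}
Obtain $N'$ from a counterexample $N$ by replacing each propensity of the wrong sign with zero. Let $s^\circ$ be $s$ with the spending on those agents removed. Diffusion in $N'$ under $s$ is the same as diffusion in $N$ under $s^\circ$. By Lemma~\ref{mono}, an event that occurs in $N$ at $s^\circ+t$ also occurs at $s^\circ+t^\circ$. Hence, $N',s\vDash\can pE$ iff $N,s^\circ\vDash\can pE$. This equivalence extends to all formulas, and $\|s^\circ\|\le\|s\|$.
\end{proof}

\section{Divisible Money}\label{real}

In this section $\KK=\RR$. Our goal is the following result.

\begin{theorem}\label{real theorem}
Let $r$ be a positive rational number or $\infty$. Relation $\vDash^r_\RR$ is $\Pi^0_1$-complete on each of $\Phi^+$ and $\Phi^-$, and hence on $\Phi^\pm$.
\end{theorem}

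\subsection{Minimal Campaigns}

Fix an aligned network $N$. Prevention requires a strict inequality, so a minimal successful campaign need not exist. For this reason we work with the topological closure $\cl E$ of the set of spending functions at which $E$ occurs.

\begin{lemma}\label{corners}
There are finitely many spending functions, called the corners of $E$, such that $s\in\cl E$ iff $s\ge c$ for some corner $c$. If $s\in\cl E$, then $E$ occurs at $s+\epsilon\mathbf1$ for each $\epsilon>0$.
\end{lemma}
\begin{proof}
Diffusion depends on $s$ only through the truth values of the finitely many inequalities~(\ref{adopt}), each of which involves one coordinate of $s$. Thus, the set where $E$ occurs is a finite union of nonempty products of intervals, possibly degenerate. Let the corners be the coordinatewise infima of these products. The set of all $s$ that dominate a corner is closed and contains every product. For each such $s$, function $s+\epsilon\mathbf1$ dominates a point of a product, so $E$ occurs at $s+\epsilon\mathbf1$. Both claims follow.
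\end{proof}

In particular, $\cl E$ is upward closed, it has finitely many minimal elements, and each of its elements dominates a minimal one.

\begin{definition}
Let $s\Vdash\can pE$ if $s+t\in\cl E$ for some spending function $t$ with $\|t\|\le p$. Extend $\Vdash$ to Boolean combinations in the usual way.
\end{definition}

\begin{lemma}\label{limit}
For each $s$, each formula $\chi$, and all sufficiently small $\epsilon>0$, we have $s\Vdash\chi$ iff $N,s+\epsilon\mathbf1\vDash\chi$.
\end{lemma}
\begin{proof}
It suffices to consider $\chi=\can pE$. If $s\Vdash\chi$, apply Lemma~\ref{corners}. Otherwise, the compact set $\{s+t\mid t\ge0,\|t\|\le p\}$ is disjoint from the closed set $\cl E$. It stays disjoint from $\cl E$ after any sufficiently small shift.
\end{proof}

The next lemma is where divisibility matters. If a campaign and its continuation targeted different agents, then a little money could be exchanged between them without changing their sum or their costs.

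\begin{lemma}\label{single}
Let $P$ and $Q$ be events and let $m\ne0$ be a minimal element of $\cl P$. Suppose that $s\Vdash P\leftrightarrow\can1Q$ whenever $\|s\|=\|m\|$. Then there is an agent $a$ such that $m=\|m\|e_a$ and $m+e_a\in\cl Q$.
\end{lemma}
\begin{proof}
Since $m\Vdash\can1Q$ and $\cl Q$ is upward closed, there is $t$ such that $\|t\|=1$ and $m+t\in\cl Q$. Suppose that $m(a)>0$ and $t(b)>0$ for two distinct agents $a$ and $b$. Choose a positive $\epsilon\le\min\{m(a),t(b)\}$ so small that no corner $c$ of $P$ satisfies $m(b)<c(b)\le m(b)+\epsilon$. Let
$$
m'=m-\epsilon e_a+\epsilon e_b,\qquad t'=t+\epsilon e_a-\epsilon e_b.
$$
These are spending functions with $\|m'\|=\|m\|$, $\|t'\|=1$, and $m'+t'=m+t$. Thus, $m'\Vdash\can1Q$, and so $m'\ge c$ for some corner $c$ of $P$. By the choice of $\epsilon$, we have $c(b)\le m(b)$. Hence, $m-\epsilon e_a\ge c$, which contradicts the minimality of $m$.

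Therefore, the nonempty supports of $m$ and $t$ are the same singleton $\{a\}$, and $t=e_a$.
\end{proof}

\subsection{Example}

We can now verify~(\ref{example}). Suppose that it has a counterexample, which we may take to be aligned. In the promotional mode, the occurrence of an event is a positive Boolean combination of the weak inequalities~(\ref{adopt}), so taking closures changes nothing. As the conclusion fails, there is a minimal $m$ with $a\in\varnothing^*_m$ such that $0<\|m\|\le1$. By Lemma~\ref{single}, it targets a single agent $x$, and $b\in\varnothing^*_{m+e_x}$.

Agent $x$ belongs to $\varnothing^*_m$, since otherwise the diffusion under $m$ would be the same as with no spending. Thus, spending more on $x$ does not change the final set of adopters, and $b\in\varnothing^*_m$. Hence, $N,0\vDash\varnothing\rhd_1b$. The assumption gives $N,0\vDash\varnothing\rhd_0a$, a contradiction.

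\subsection{Tilings}

A {\em domino system} is a finite set $\mathcal T$ with relations $H,V\subseteq\mathcal T^2$. A {\em periodic tiling} is a function $f:(\ZZ/M\ZZ)^2\to\mathcal T$, for some $M\ge1$, such that
$$
(f(i,j),f(i+1,j))\in H\quad\mbox{and}\quad(f(i,j),f(i,j+1))\in V
$$
for all $i$ and $j$. We use the theorem of Gurevich and Koryakov~\cite{gk72}, see also~\cite{bgg97}: the set of domino systems that have a periodic tiling is $\Sigma^0_1$-complete.

Fix a domino system. We use two column sorts $\mathsf{col}_0,\mathsf{col}_1$ and two row sorts $\mathsf{row}_0,\mathsf{row}_1$. For a sort $k$, let $k'$ be the sort of the same kind with the other subscript. The following definition refers to events $G_k$, $S_k$, $T_{k,l,\tau}$, and $F$ that will be chosen later.

\begin{definition}\label{gamma}
Formula $\gamma$ is the conjunction of the following formulas for all column sorts $k$, row sorts $l$, and $\tau,\tau'\in\mathcal T$:
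\begin{enumerate}
\item[\rm(G1)] $G_k\wedge G_l\to\bigvee_{\sigma\in\mathcal T}T_{k,l,\sigma}$,
\item[\rm(G2)] $S_k\wedge T_{k,l,\tau}\wedge T_{k',l,\tau'}\to F$, if $(\tau,\tau')\notin H$,
\item[\rm(G3)] $S_l\wedge T_{k,l,\tau}\wedge T_{k,l',\tau'}\to F$, if $(\tau,\tau')\notin V$.
\end{enumerate}
\end{definition}

To explain this formula, consider a periodic tiling $f$. By doubling $M$, we may assume that $M$ is even. Call its $M$ columns and $M$ rows {\em lines}. Each line $v$ has a sort, given by its kind and parity, and a cyclic successor $v^+$. For a set $Z$ of lines, the {\em standard reading} of the events is:
\begin{itemize}
\item $G_k$: set $Z$ contains a line of sort $k$,
\item $S_k$: set $Z$ contains both $v$ and $v^+$ for some line $v$ of sort $k$,
\item $T_{k,l,\tau}$: set $Z$ contains a column $i$ of sort $k$ and a row $j$ of sort $l$ with $f(i,j)=\tau$,
\item $F$: set $Z$ contains at least four lines.
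\end{itemize}
Each of these conditions is monotone in $Z$.

\begin{lemma}\label{standard}
Under the standard reading, $\gamma$ is true for every set $Z$.
\end{lemma}
\begin{proof}
(G1) is immediate. If the premise of (G2) is true and $|Z|\le3$, then $Z$ has exactly one line of each of the sorts $k$, $k'$, and $l$. By $S_k$, these are columns $i$ and $i+1$ and a row $j$. Then $(\tau,\tau')=(f(i,j),f(i+1,j))\in H$, contrary to the side condition. The case of (G3) is symmetric.
\end{proof}

For the converse direction, spending functions take the place of lines.

\begin{lemma}\label{grid}
Let $\Omega$ be a set of spending functions closed under addition. Let each event in $\gamma$ be declared true on an upward closed subset of $\Omega$, so that $\gamma\wedge\neg F$ is true at each $s\in\Omega$ with $\|s\|\le3$. Suppose that finite sets $X_k\subseteq\Omega$ satisfy the following conditions:
\begin{enumerate}
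\item $X_{\mathsf{col}_0}$ and $X_{\mathsf{row}_0}$ are nonempty,
\item if $x\in X_k$, then $\|x\|\le1$ and $G_k$ is true at $x$,
\item for each $x\in X_k$ there are $x'\in X_{k'}$ and $z\in\Omega$ such that $z\ge x$, $z\ge x'$, $\|z\|\le2$, and $S_k$ is true at $z$.
\end{enumerate}
Then the domino system has a periodic tiling.
\end{lemma}
\begin{proof}
Condition 3 gives a map $(k,x)\mapsto(k',x')$ on a finite set. By condition 1, it has a cycle of column sorts and a cycle of row sorts. Repeat them to a common length $M$ and write them as $(k_i,x_i)$ and $(l_j,y_j)$, where $i,j\in\ZZ/M\ZZ$. By (G1), we can choose $f(i,j)$ so that $T_{k_i,l_j,f(i,j)}$ is true at $x_i+y_j$.

Let $z$ witness condition 3 for $x_i$ and $x_{i+1}$. Events $S_{k_i}$, $T_{k_i,l_j,f(i,j)}$, and $T_{k_{i+1},l_j,f(i+1,j)}$ are all true at $z+y_j$, whose cost is at most 3. Thus, $(f(i,j),f(i+1,j))\in H$ by (G2). The condition for $V$ follows from (G3) in the same way.
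\end{proof}

\subsection{Undecidability}

We name distinct agents $u$, $g_k$, $n_k$, $d_{k,l,\tau}$, $\mathit{two}$, and $\mathit{four}$. A free sample for $u$ will help promotion and hinder prevention. Accordingly, let $(U,U')$ be $(\{u\},\varnothing)$ in the promotional mode and $(\varnothing,\{u\})$ in the preventive mode. Define
$$
\begin{array}{lll}
G_k=(U,g_k),& S_k=(U,n_k),& T_{k,l,\tau}=(U,d_{k,l,\tau}),\\
F=(U,\mathit{four}),& Q_k=(U',g_k),& R=(U',\mathit{two}).
\end{array}
$$

\begin{definition}
Let $\phi$ be the conjunction of $\gamma$ and, for all four sorts $k$, of
\begin{enumerate}
\item[\rm(R1)] $G_k\leftrightarrow\can1Q_k$,
\item[\rm(R2)] $G_k\to\can1S_k$,
\item[\rm(R3)] $S_k\to G_{k'}$,
\item[\rm(R4)] $Q_k\wedge Q_{k'}\to R$.
\end{enumerate}
Let $\psi$ be the negation of
\begin{equation}\label{root}
\can1G_{\mathsf{col}_0}\wedge\can1G_{\mathsf{row}_0}\wedge\bigwedge_k\neg\can{0.5}G_k\wedge\neg\can{3.5}F\wedge\neg\can{3.5}R.
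\end{equation}
\end{definition}

In the promotional mode, (R1) is assumption~(\ref{sample}) from the introduction.

\begin{lemma}\label{real forward}
If there is a periodic tiling, then $(\phi,\psi)$ has an $\infty$-counterexample.
\end{lemma}
\begin{proof}
Say that an agent is {\em won} if it adopts in the promotional mode, or fails to adopt in the preventive mode. Let $\lambda(u)=0$ and $\theta(u)=1$. Make each line $v$ an agent with $w(u,v)=1$. In the promotional mode, let $\lambda(v)=1$ and $\theta(v)=1.9$. Then $v$ is won from the initial set $U$ iff $s(v)\ge0.9$, and from $U'$ iff $s(v)\ge1.9$. In the preventive mode, let $\lambda(v)=-1$ and $\theta(v)=-0.9$. Then the same statements hold with strict inequalities.

Let $Z$ be the set of lines that are won. By Lemma~\ref{gates}, we can arrange that $g_k$, $n_k$, $d_{k,l,\tau}$, and $\mathit{four}$ are won exactly when $Z$ satisfies the standard readings of $G_k$, $S_k$, $T_{k,l,\tau}$, and $F$, and that $\mathit{two}$ is won exactly when $|Z|\ge2$. The lemma applies in the preventive mode too, because the failure of a monotone condition on non-adopters is a monotone condition on adopters.

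At every $s$, formula $\gamma$ holds by Lemma~\ref{standard}. (R1) holds because the two levels of each line differ by exactly one unit. (R2) holds because one can spend a unit on the successor of a line that is won. (R3) and (R4) are immediate. Finally, with nothing spent so far, one unit suffices for $G_k$, while $G_k$, $F$, and $R$ require at least $0.9$, $3.6$, and $3.8$ respectively. Thus, (\ref{root}) holds at 0.
\end{proof}

\begin{lemma}\label{real backward}
If $(\phi,\psi)$ has a $4$-counterexample, then there is a periodic tiling.
\end{lemma}
\begin{proof}
Take an aligned counterexample. By Lemma~\ref{limit}, $s\Vdash\phi$ whenever $\|s\|\le3$. By~(\ref{root}), no $\cl{G_k}$ contains 0, and neither $\cl F$ nor $\cl R$ has an element of cost at most 3.

We apply Lemma~\ref{grid} to the set of all spending functions, with truth given by $\Vdash$. Let $X_k$ be the finite set of minimal elements of $\cl{G_k}$ whose cost is at most 1. Condition 1 follows from~(\ref{root}), and condition 2 holds by definition.

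To prove condition 3, let $x\in X_k$. By (R2) and (R3), there is $z=x+t\in\cl{S_k}\cap\cl{G_{k'}}$ with $\|t\|\le1$. Let $x'\le z$ be a minimal element of $\cl{G_{k'}}$. Then $\|x'\|\le\|z\|\le2$. By (R1) and Lemma~\ref{single}, there are agents $a$ and $b$ such that
$$
x=\|x\|e_a,\quad x+e_a\in\cl{Q_k},\qquad x'=\|x'\|e_b,\quad x'+e_b\in\cl{Q_{k'}}.
$$
If $a=b$, then $3e_a\in\cl{Q_k}\cap\cl{Q_{k'}}$. By (R4), this gives $3e_a\in\cl R$, which is impossible. Thus, $x(b)=0$, and $x'\le x+t$ implies $x'\le t$. Therefore, $\|x'\|\le1$ and $x'\in X_{k'}$.
\end{proof}

We now finish the proof of Theorem~\ref{real theorem}. For $r=4$ and for $r=\infty$, the last two lemmas show that $\phi\vDash^r_\RR\psi$ iff there is no periodic tiling. For any other positive rational $r$, multiply all subscripts by $r/4$. Multiplication of propensities by $4/r$ is a bijection from the $4$-counterexamples to the old pair onto the $r$-counterexamples to the new one. This proves $\Pi^0_1$-hardness, and Lemma~\ref{upper} gives the upper bound.

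\section{Indivisible Money}\label{integer}

In this section $\KK=\ZZ$, and all spending functions are integer-valued.

\begin{theorem}\label{integer theorem}
There is an algorithm that, given $r$ and formulas $\phi,\psi$ that are both in $\Phi^+$ or both in $\Phi^-$, decides whether $\phi\vDash^r_\ZZ\psi$.
\end{theorem}

Fix $r$, $\phi$, and $\psi$. Rounding down, we may assume that all subscripts are integers. Let $p^*$ be the largest subscript, $\Ag_0$ be the set of named agents, and $\mathcal E$ be the set of all events $(A,B)$ with $A,B\subseteq\Ag_0$.

\subsection{Diagrams}

We first replace networks by structures in which one purchase may require others to be made before it. An {\em ideal} of a partially ordered set is a downward closed subset. A {\em closure operator} is a monotone map $C$ on the subsets of $\Ag_0$ such that $A\subseteq C(A)=C(C(A))$.

In the promotional mode, $C$ {\em realizes} $(A,B)$ if $B\subseteq C(A)$, and $C\preceq C'$ means that $C(A)\subseteq C'(A)$ for all $A$. In the preventive mode, $C$ realizes $(A,B)$ if $B\not\subseteq C(A)$, and $C\preceq C'$ means that $C'(A)\subseteq C(A)$ for all $A$.

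\begin{definition}
A diagram is a finite partially ordered set $D$ with a closure operator $C_I$ for each ideal $I$, such that $C_I\preceq C_J$ whenever $I\subseteq J$. Let $I\vDash\can pE$ if $C_J$ realizes $E$ for some ideal $J\supseteq I$ with $|J\setminus I|\le p$, and extend this to Boolean combinations. The diagram is refuting if $\varnothing\nvDash\psi$ and $I\vDash\phi$ for each ideal $I$ with $|I|\le r$.
\end{definition}

Let $h=|\mathcal E|(p^*+1)$. Define $b_0=0$ and $b_{j+1}=|\mathcal E|\cdot2^{b_j}$.

\begin{lemma}\label{to diagram}
If $(\phi,\psi)$ has an $r$-counterexample, then there is a refuting diagram with at most $b_h$ elements.
\end{lemma}
\begin{proof}
Let $N$ be an aligned counterexample. Let $\rho(s)$ be the number of pairs $(E,p)\in\mathcal E\times\{0,\dots,p^*\}$ such that $N,s\vDash\can pE$. The set of these pairs grows with $s$, and $\rho(s)\le h$.

The {\em price} of $E$ at $s$ is the least integer $p$, if there is one, such that $N,s\vDash\can pE$. Call $E$ {\em pending} at $s$ if its price is in $\{1,\dots,p^*\}$. In that case, choose an agent $a(s,E)$ who receives money in a cheapest further campaign that makes $E$ occur. Spending one unit on this agent lowers the price by one, and so it strictly increases $\rho$.

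We build partially ordered sets $\varnothing=D_0\subseteq D_1\subseteq\dots$ whose elements are labeled by agents. For a set $I$ of elements, let $s_I(a)$ be the number of members of $I$ with label $a$. At stage $j+1$, consider each ideal $I$ of $D_j$ and each $E\in\mathcal E$ pending at $s_I$. Unless this pair was treated earlier, add a new element $d(I,E)$ with label $a(s_I,E)$, whose strict predecessors are exactly the members of $I$. Old elements get no new predecessors, so old ideals remain ideals.

We claim that $\rho(s_{I\cup\{d(I,E)\}})\ge j$ if $d(I,E)$ is added at stage $j$. For $j=1$, this follows from the strict increase of $\rho$. For $j>1$, set $I$ contains an element added at stage $j-1$, since otherwise the pair would have been treated earlier. It also contains the predecessors of that element. Thus, $\rho(s_I)\ge j-1$ by induction, and the new element increases $\rho$ again.

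Hence, nothing is added at stage $h+1$. Let $D=D_h$. Elements of $D_{j+1}$ correspond to distinct pairs $(I,E)$ with $I\subseteq D_j$, so $|D|\le b_h$. Define $C_I(A)=A^*_{s_I}\cap\Ag_0$. By Lemma~\ref{mono} and the idempotence of diffusion, this is a diagram.

It remains to show that, for each ideal $I$ and each integer $p\le p^*$,
$$
I\vDash\can pE\quad\mbox{iff}\quad N,s_I\vDash\can pE.
$$
If an ideal $J$ witnesses the left side, then $s_J-s_I$ witnesses the right side. For the converse, use induction on the price of $E$ at $s_I$. If it is zero, then $C_I$ realizes $E$. Otherwise, $E$ is pending, and $I\cup\{d(I,E)\}$ is an ideal of $D$ at which the price is smaller by one. Since $\|s_I\|=|I|$, the diagram is refuting.
\end{proof}

\subsection{Covers}

A network cannot forbid a payment because some other payment has not been made yet. To turn a diagram into a network, we must make sense of payments in any order while keeping all prices exact. The following definition states what is needed.

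\begin{definition}
Let $\mathcal S$ be a family of sets with a least member. A cover of $\mathcal S$ is a finite set $W$ with a map $\pi:2^W\to\mathcal S$ such that
\begin{enumerate}
\item[\rm(C1)] $\pi(\varnothing)$ is the least member of $\mathcal S$,
\item[\rm(C2)] $\pi(Z\cup\{x\})$ consists of $\pi(Z)$ and at most one more element,
\item[\rm(C3)] if $d\notin\pi(Z)$ and $\pi(Z)\cup\{d\}\in\mathcal S$, then $\pi(Z\cup\{x\})=\pi(Z)\cup\{d\}$ for some $x\in W$.
\end{enumerate}
\end{definition}

We construct covers first for trees and then for ideals. For distinct subsets $X$ and $Y$ of a finite linearly ordered set $W$, let $\delta(X,Y)$ be the least element of their symmetric difference. For a family $\mathcal F$ of subsets of $W$, let
$$
\partial\mathcal F=\{\delta(X,Y)\mid X,Y\in\mathcal F,\ X\ne Y\}.
$$
Thus, $\partial\mathcal F$ is empty when $|\mathcal F|\le1$. The next lemma shows that each further member buys at most one element, which can be chosen freely.

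\begin{lemma}\label{delta}
Let $\mathcal F$ be nonempty. Adding one set to $\mathcal F$ adds at most one element to $\partial\mathcal F$. Each element of $W\setminus\partial\mathcal F$ can be added in this way.
\end{lemma}
\begin{proof}
Let $X\notin\mathcal F$, and choose $Y\in\mathcal F$ with the largest $\delta(X,Y)$. If $Y'\in\mathcal F$ and $\delta(X,Y')<\delta(X,Y)$, then $X$ and $Y$ agree up to and including $\delta(X,Y')$. Hence, $\delta(X,Y')=\delta(Y,Y')\in\partial\mathcal F$. Thus, only $\delta(X,Y)$ can be new. To add a given element $x$, take a set $X$ that differs from a member of $\mathcal F$ at $x$ alone.
\end{proof}

Fix a finite alphabet $\Sigma$. An {\em $n$-tree} is a prefix-closed set of words of length at most $n$ that contains the empty word $\Lambda$.

\begin{lemma}\label{trees}
For each $n$, the family of all $n$-trees has a cover $(W_n,\kappa_n)$.
\end{lemma}
\begin{proof}
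Let $W_0=\varnothing$ and $\kappa_0(\varnothing)=\{\Lambda\}$. Given $(W_n,\kappa_n)$, order $W_n$ linearly and let $W_{n+1}=\Sigma\times2^{W_n}$. For $Z\subseteq W_{n+1}$, write $Z_\sigma=\{X\mid(\sigma,X)\in Z\}$ and define
$$
\kappa_{n+1}(Z)=\{\Lambda\}\cup\{\sigma y\mid Z_\sigma\ne\varnothing,\ y\in\kappa_n(\partial Z_\sigma)\}.
$$
This is an $(n+1)$-tree, and (C1) holds.

For (C2), add a pair $(\sigma,X)$ to $Z$. If $Z_\sigma$ was empty, then only the word $\sigma$ is added. Otherwise, $\partial Z_\sigma$ gains at most one element by Lemma~\ref{delta}, and (C2) for $\kappa_n$ applies.

For (C3), suppose that adding a new word $\sigma y$ to $\kappa_{n+1}(Z)$ gives an $(n+1)$-tree. If $y=\Lambda$, then $Z_\sigma$ is empty, and we add the pair $(\sigma,\varnothing)$. Otherwise, $Z_\sigma$ is nonempty and $\kappa_n(\partial Z_\sigma)\cup\{y\}$ is an $n$-tree. By (C3) for $\kappa_n$, it equals $\kappa_n(\partial Z_\sigma\cup\{x\})$ for some $x\notin\partial Z_\sigma$. By Lemma~\ref{delta}, there is $X$ such that $\partial(Z_\sigma\cup\{X\})=\partial Z_\sigma\cup\{x\}$. We add the pair $(\sigma,X)$.
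\end{proof}

\begin{lemma}\label{ideals}
The family of ideals of any finite partially ordered set $D$ has a cover.
\end{lemma}
\begin{proof}
Let $n=|D|$ and let $\Sigma$ be the set of linear extensions of $D$. For $\sigma\in\Sigma$ and an ideal $I\ne D$, let $f_\sigma(I)$ be $I$ together with the $\sigma$-first element outside $I$. Let $f_\sigma(D)=D$. Then $f_\sigma(I)$ is an ideal containing $I$. Map $f_\sigma$ is monotone: if $I\subseteq J$, then the first element outside $I$ either belongs to $J$ or is the first element outside $J$.

Fix a linear order on words in which shorter words come first. For an $n$-tree $K$, list its nonempty words in this order, and let $\sigma_1,\dots,\sigma_q$ be their last letters. Define
$$
\iota(K)=f_{\sigma_q}(\dots f_{\sigma_1}(\varnothing)\dots).
$$
Then $|\iota(K)|=\min\{|K|-1,n\}$. Adding a word to $K$ inserts one map into this composition. Since the maps are monotone and never remove elements, the resulting ideal contains $\iota(K)$. By counting, it has at most one more element.

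Now suppose that $d\notin\iota(K)$ and that $\iota(K)\cup\{d\}$ is an ideal. Then $|K|-1<n$, so a longest word $y$ in $K$ has length less than $n$. Choose a linear extension $\sigma$ that lists $\iota(K)$ first and $d$ next. Set $K\cup\{y\sigma\}$ is an $n$-tree. Its new word is longer than all the others, so it is processed last. Thus, $\iota(K\cup\{y\sigma\})=\iota(K)\cup\{d\}$.

Together with Lemma~\ref{trees}, these properties show that $(W_n,\iota\circ\kappa_n)$ satisfies (C1)--(C3).
\end{proof}

\subsection{Decidability}

Fix a diagram $D$ and a cover $(W,\pi)$ of its ideals, with $W$ disjoint from $\Ag_0$. We now define a canonical network in which only the agents of $W$ respond to marketing. For $Z\subseteq W$, let $\widehat Z$ be $Z$ in the promotional mode and $W\setminus Z$ in the preventive mode.

\begin{definition}
Network $N_D$ has the following agents:
\begin{enumerate}
\item each $x\in W$, with $(\lambda(x),\theta(x))$ equal to $(1,1)$ in the promotional mode and to $(-1,0)$ in the preventive mode,
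\item each $a\in\Ag_0$, with propensity 0 and threshold 1,
\item a new agent $\beta(Z,B)$ for each $Z\subseteq W$ and $B\subseteq\Ag_0$, with propensity 0 and threshold $|\widehat Z|+|B|$. It receives influence 1 from each member of $\widehat Z\cup B$ and has influence 1 on each member of $C_{\pi(Z)}(B)$.
\end{enumerate}
\end{definition}

For a spending function $s$, let $Z_s=\{x\in W\mid s(x)\ge1\}$.

\begin{lemma}\label{canonical}
In $N_D$, we have $A^*_s\cap\Ag_0=C_{\pi(Z_s)}(A)$ for each $A\subseteq\Ag_0$.
\end{lemma}
\begin{proof}
Write $C$ for $C_{\pi(Z_s)}$. Since $s$ is integer-valued, the members of $W$ that adopt are exactly those of $\widehat{Z_s}$. Hence, $\beta(Z_s,A)$ adopts, and $C(A)\subseteq A^*_s$.

For the other inclusion, we prove $A^n_s\cap\Ag_0\subseteq C(A)$ by induction on $n$. The base case is $A\subseteq C(A)$. If $a\in\Ag_0$ first adopts at step $n+1$, then $a\in C_{\pi(Z)}(B)$ for some $\beta(Z,B)\in A^n_s$. Thus, $\widehat Z\subseteq\widehat{Z_s}$, and $B\subseteq C(A)$ by the induction hypothesis. The former means $Z\subseteq Z_s$ in the promotional mode and $Z_s\subseteq Z$ in the preventive mode. In either mode, (C2) and the definition of $\preceq$ give $C_{\pi(Z)}(B)\subseteq C(B)$. Therefore, $a\in C(C(A))=C(A)$.
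\end{proof}

\begin{lemma}\label{to network}
If $D$ is refuting, then $N_D$ is an $r$-counterexample to $(\phi,\psi)$.
\end{lemma}
\begin{proof}
We show that $N_D,s\vDash\can pE$ iff $\pi(Z_s)\vDash\can pE$, for $E\in\mathcal E$. By Lemma~\ref{canonical}, event $E$ occurs at $s+t$ iff $C_{\pi(Z_{s+t})}$ realizes it. If $\|t\|\le p$, then $\pi(Z_{s+t})$ extends $\pi(Z_s)$ by at most $p$ elements due to (C2). Conversely, an ideal $J\supseteq\pi(Z_s)$ can be reached from $\pi(Z_s)$ through ideals by adding one element at a time. By (C3), each step is achieved by spending one unit.

Thus, $s$ and $\pi(Z_s)$ agree on $\phi$ and on $\psi$. It remains to note that $\pi(Z_0)=\varnothing$ and $|\pi(Z_s)|\le\|s\|$ by (C1) and (C2).
\end{proof}

By Lemmas~\ref{to diagram} and~\ref{to network}, $\phi\vDash^r_\ZZ\psi$ iff no diagram with at most $b_h$ elements is refuting. These diagrams can be listed up to isomorphism, and each can be checked by a finite computation. This proves Theorem~\ref{integer theorem}.

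\section{Promotion and Prevention Together}\label{mixed}

In this section again $\KK=\ZZ$. We show that the restriction to one relation in Theorem~\ref{integer theorem} is necessary.

\begin{theorem}\label{mixed theorem}
Let $r\ge3$ be rational or $\infty$. Relation $\vDash^r_\ZZ$ is $\Pi^0_1$-complete on $\Phi^\pm$.
\end{theorem}

In Lemma~\ref{real backward}, divisibility let us separate the payment for a line from the payment for its successor. Here we pass from one to the other through a preventive payment, and Lemma~\ref{mono} does the separating.

For an agent $g$, we abbreviate $\varnothing\rhd_0g$, $\varnothing\rhd_1g$, and $\varnothing\prev_1g$ by $g$, $\Diamond g$, and $\Box g$. Given a domino system, read $G_k$, $S_k$, $T_{k,l,\tau}$, and $F$ in Definition~\ref{gamma} as $g_k$, $n_k$, $d_{k,l,\tau}$, and $\mathit{four}$. We also name agents $a_k$, $b_k$, $c_k$, $\mathit{two}$, $\mathit{few}$, and $\mathit{none}$.

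\begin{definition}
Let $\phi'$ be the conjunction of $\gamma$ and, for all four sorts $k$, of
\begin{enumerate}
\item[\rm(M1)] $g_k\wedge\neg\mathit{two}\to\Box g_k\wedge\neg\Box a_k$,
\item[\rm(M2)] $g_k\wedge\neg a_k\wedge\mathit{few}\to b_k\wedge\neg\Diamond\mathit{none}$,
\item[\rm(M3)] $\neg a_k\wedge\mathit{few}\to\Diamond c_k$,
\item[\rm(M4)] $c_k\to g_{k'}$,
\item[\rm(M5)] $b_k\wedge c_k\wedge\neg\mathit{none}\to n_k$.
\end{enumerate}
Let $\psi'$ be the negation of
\begin{equation}\label{mixed root}
\Diamond g_{\mathsf{col}_0}\wedge\Diamond g_{\mathsf{row}_0}\wedge\neg\Diamond\mathit{two}\wedge\Box\mathit{few}\wedge\neg(\varnothing\rhd_3\mathit{four}).
\end{equation}
\end{definition}

\begin{lemma}\label{mixed forward}
If there is a periodic tiling, then $(\phi',\psi')$ has an $\infty$-counterexample.
\end{lemma}
\begin{proof}
Make each line an agent with propensity 1 and threshold 1, and give it a twin with propensity $-1$ and threshold 0. Let $Z$ be the set of lines that receive money, and let $Y$ be the set of lines whose twins do. A line adopts iff it is in $Z$, and its twin adopts iff the line is not in $Y$. Thus, Lemma~\ref{gates} applies to any condition that is increasing in $Z$ and decreasing in $Y$. Give the agents in $\gamma$ the standard reading for $Z$. Let $\mathit{two}$, $\mathit{few}$, and $\mathit{none}$ express $|Z|\ge2$, $|Y|\le1$, and $Y=\varnothing$. Finally, with $v$ ranging over the lines of sort $k$, let
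\begin{itemize}
\item $a_k$ adopt iff there is no $v\in Y$ with $Z\subseteq\{v\}$,
\item $b_k$ adopt iff $v\in Z$ and $Y\subseteq\{v\}$ for some $v$,
\item $c_k$ adopt iff $v^+\in Z$ and $Y\subseteq\{v\}$ for some $v$.
\end{itemize}

Formula $\gamma$ holds everywhere by Lemma~\ref{standard}, and~(\ref{mixed root}) holds at 0. Note that further spending can only enlarge $Z$ and $Y$. The premise of (M1) says that $Z=\{v\}$ for a line $v$ of sort $k$. Then $g_k$ stays true, and paying the twin of $v$ falsifies $a_k$. Formula $\neg a_k\wedge\mathit{few}$ says that $Y=\{v\}$ and $Z\subseteq\{v\}$ for a line $v$ of sort $k$. This gives (M2), and paying $v^+$ gives (M3). (M4) is immediate. Under the premise of (M5), set $Y$ is nonempty, so $b_k$ and $c_k$ have the same witness $v$. Hence, $v,v^+\in Z$.
\end{proof}

\begin{lemma}\label{mixed backward}
If $(\phi',\psi')$ has a $3$-counterexample, then there is a periodic tiling.
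\end{lemma}
\begin{proof}
Call a spending function {\em positive} or {\em negative} if it pays only agents whose propensities have that sign. The zero function is both. By Lemma~\ref{mono}, adoption is preserved when positive spending is added or negative spending is removed. By the same lemma, a witness for $\Diamond g$ can be chosen positive, and a witness for $\neg\Box g$ can be chosen negative.

We apply Lemma~\ref{grid} to the set $\Omega$ of positive integer-valued spending functions. Let $X_k$ be the finite set of all $x\in\Omega$ of cost at most 1 at which $g_k$ is true. All hypotheses except condition 3 follow directly from $\gamma$ and~(\ref{mixed root}).

Let $x\in X_k$. By~(\ref{mixed root}), $\mathit{two}$ is false at $x$. By (M1), there is a negative $y$ of cost at most 1 such that $g_k\wedge\neg a_k$ is true at $x+y$. Hence, $a_k$ is false at $y$. By~(\ref{mixed root}), $\mathit{few}$ is true at $y$, and hence at $x+y$. Thus, (M2) gives $b_k\wedge\neg\Diamond\mathit{none}$ at $x+y$, and (M3) gives a positive $x'$ of cost at most 1 such that $c_k$ is true at $y+x'$.

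By (M4), $g_{k'}$ is true at $y+x'$, and hence at $x'$. So $x'\in X_{k'}$. Moreover, $b_k\wedge c_k\wedge\neg\mathit{none}$ is true at $x+y+x'$. By (M5), $n_k$ is true there, and hence at $z=x+x'$.
\end{proof}

Theorem~\ref{mixed theorem} follows from Lemmas~\ref{upper}, \ref{mixed forward}, and~\ref{mixed backward}.

\section{Conclusion}\label{conclusion}

Promotional and preventive influence have short complete axiomatizations as long as formulas describe one state of a network. We have shown that no recursive axiomatization exists once assumptions are required to survive campaigns of any fixed positive budget. For each relation alone, the obstacle is the divisibility of money: integer spending makes the problem decidable.

Our decision procedure relies on a non-elementary bound on the size of a diagram, and the exact complexity of the integer problem remains open. We also do not know whether the integer consequence relations have axiomatizations as simple as Armstrong's, or how few named agents suffice for undecidability.

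\end{document}
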